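# Near-Tight Space Bounds for Streaming Robust PCA with Rarely Clean Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the linear space guarantee for streaming robust PCA can be extended. An algorithm makes one pass over $x_t=Uz_t+s_t\in\mathbb R^n$, $t\le T$, where $U$ is incoherent of fixed rank $r$, $z_t$ is Gaussian, and $s_t$ is a bounded deterministic perturbation with at most $d\le cn$ nonzero entries. Each coordinate is uncorrupted in at least $K>r$ samples, at unknown times. For a sufficiently small target error, we show that the space complexity of recovering the span of $U$ is $\tilde\Theta(n+d\sqrt T/K^3)$ bits in rank one. For every fixed $r\ge2$ it is $\tilde\Theta(n+d\sqrt T/K^2)$, provided $T\le n^2d^2$. When $d=\Theta(n)$, the threshold for near-linear space in this range is therefore $K\approx T^{1/6}$ in rank one and $K\approx T^{1/4}$ in every higher rank.

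## 1 Introduction

Shi and Niranjan [2017] study robust PCA in $O(n)$ space under deterministic perturbations. They limit the number of corrupted entries in each sample, with no explicit limit on how often a given coordinate is corrupted. There is an implicit one, however. Their sparsity in epoch $h$ must satisfy $d_h<1/(250Z_{\max}^2\sqrt{\alpha_{h-1}})$, where $Z_{\max}\ge1$ and the initial error $\alpha_0$ is close to 1. The first of their logarithmically many epochs is therefore entirely clean.

How often must a coordinate be clean for linear space to suffice? With unrestricted memory, $r+1$ times is enough. We show that in near-linear space the answer is a power of the stream length, and that the power changes between rank one and rank two.

### 1.1 Our Contribution

We prove lower bounds of $\tilde\Omega(n+d\sqrt T/K^3)$ bits for $r=1$ and $\tilde\Omega(n+d\sqrt T/K^2)$ bits for $r\ge2$. They hold for all randomized one-pass algorithms whose error is below an explicit level $\epsilon_0$. We match the first bound for all $T$, and the second for fixed $r$ and $T\le n^2d^2$. Section 2.2 lists the assumptions and Theorem 3.1 gives the statement. Two consequences are:

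1. With $T=n\log n$ samples, $d=\Theta(n)$ and $K=2$, rank-one recovery to error $\epsilon_0$ is possible but takes $\tilde\Theta(n^{3/2})$ bits.
2. The extension to higher rank proposed by Shi and Niranjan can cost polynomially more space than rank one, even at condition number 1.

### 1.2 Related work

**PCA:** Without corruptions, the block power method and Oja's algorithm work in linear space [Mitliagkas et al., 2013, Jain et al., 2016].

**Robust PCA:** The batch analysis of Netrapalli et al. [2014] and the near-linear space tracker of Narayanamurthy and Vaswani [2018] need each coordinate to be clean in a constant fraction of the samples. Diakonikolas et al. [2023] achieve near-linear space when a small fraction of whole samples is corrupted. These works allow more general signals than we do.

**Oblivious regression:** Once $z_t$ is known, each coordinate is a regression with oblivious outliers. The guarantees for online $\ell_1$ regression [Pesme and Flammarion, 2020] and Huber regression [d'Orsi et al., 2021] require $K\gtrsim\sqrt T$. Diakonikolas et al. [2025] give statistical query evidence for this barrier in high dimension. Our filter is a Newton step for a Huber-type loss. Combining a median-type estimate with a search for coincidences goes back to Chierichetti et al. [2014].

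**Memory lower bounds:** The closest problem is the needle problem. Detecting a value repeated $K$ times among $T$ random items takes $\Omega(T/K^2)$ bits [Lovett and Zhang, 2023, Braverman et al., 2024]. Garg et al. [2026] and Pensia et al. [2026] treat other planted problems, including sparse PCA and robust mean testing. We borrow the information cost of Braverman et al. [2020], and our rank-one proof is a hybrid argument in the style of Kapralov et al. [2015]. The main new step is a self-bounding dyadic argument for rank two.

## 2 Problem Setup

### 2.1 Model

The samples are $x_t=Uz_t+s_t$ for $t=1,\dots,T$. An algorithm with $M\ge1$ bits keeps one of $2^M$ states between samples. Each update may depend arbitrarily on the state, the time, the exact current sample and fresh randomness. From its final state, the algorithm outputs an orthogonal projector $\hat P$ of rank at most $r$.

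The error is $\alpha=\|(\mathrm{Id}-\hat P)U\|_F^2$, which for $r=1$ is the measure used by Shi and Niranjan. The algorithm *succeeds* if $\Pr(\alpha\le\epsilon)\ge0.9$ for every admissible $U$ and $(s_t)$. It knows the parameters below.

### 2.2 Notations and Assumptions

1. **Low-rank part:** $U\in\mathbb R^{n\times r}$ has orthonormal columns, its rows satisfy $\|U_i\|\le\mu\sqrt{r/n}$, and the $z_t$ are i.i.d. $\mathcal N(0,\mathrm{Id}_r)$.
2. **Sparse part:** the $s_t$ are deterministic, $\|s_t\|_\infty\le s_{\max}/\sqrt n$, and $\|s_t\|_0\le d$, where $1\le d\le n/(4r(r+1)\mu^2)$.
3. **Clean entries:** for every $i$, we have $s_{ti}=0$ for at least $K$ times $t$, where $r+1\le K\le T$.

Constants $c,C>0$ depend only on $r$. We write $N=nT(2+s_{\max})/\epsilon$ and $L=\lceil\log_2N\rceil$. Tildes hide powers of $L$, and a *word* has $O(L)$ bits. Entropy $\mathsf H$ and mutual information $\mathsf I$ are in nats. For independent $X_t\in[0,\beta]$ we use the Chernoff bound
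$$\Pr\Big(\sum X_t\ge2\,\mathbb E\sum X_t+\beta s\Big)\le e^{-s}.\tag{1}$$

### 2.3 Algorithm

The first $T_0=L^2$ samples let us compute $v_t=Az_t$ from $x_t$ to high precision, for a fixed invertible matrix $A$ (Lemma 6.4). Coordinate $i$ then reads $x_{ti}=\langle\theta_i,v_t\rangle+s_{ti}$, with $\theta_i=A^{-\top}U_i$.

A *test* fits $\theta_i$ exactly to $r$ samples. It passes if the residual on one further sample is at most $N^{-r-5}$ in absolute value. The coordinate is then *resolved*, and the fit becomes its estimate $\hat\theta_i$.

**Algorithm 1** Filter, Hold and Test

1. Store the first $\min(T,T_0)$ samples and run all tests on them.
2. Give each unresolved coordinate a buffer, a centre $\vartheta=0$, a radius $\delta=2$ and sums $G=0$, $H=0$. This starts its first *phase*.
3. For $t>T_0$ and each unresolved coordinate $i$:
   - Test sample $t$ against every $r$ samples in the buffer.
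   - Put $e_t=x_{ti}-\langle\vartheta,v_t\rangle$ and $R=8L\delta$. Call $t$ a *candidate* if $|e_t|\le R$. Apply rule A, B or C below.
   - Add $v_tR\arctan(e_t/R)$ to $G$, and add $(1+e_t^2/R^2)^{-1}$ to $H$.
   - If $H\ge L^2\sqrt T$, end the phase with $\vartheta\leftarrow\vartheta+G/H$. Otherwise, if the probe $\vartheta'$ of rule B has $L^2$ hits, end it with $\vartheta\leftarrow\vartheta'$.
   - When a phase ends, round $\vartheta$ to $N^{-2}\mathbb Z^r$, halve $\delta$, and reset $G$ and $H$. If now $\delta<1/N$, resolve $i$ with $\hat\theta_i=\vartheta$.
4. Return the projector onto the column span of the matrix with rows $\hat\theta_i$.

Each candidate adds at least $1/3$ to $H$. So a coordinate has at most $2L$ phases, each with at most $F=4L^2\sqrt T$ candidates. Buffers contain pairs $(v_t,x_{ti})$.

**Rule A ($K\le4L^3$).** Keep the initial samples and all candidates.

**Rule B ($K>4L^3$, $r=1$).** Let $\eta$ be the power of two in $(L^3/(2K),L^3/K]$, and put
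$$\Phi=L^2(\eta F+1+\eta^{-2}),\qquad m_0=\lceil200\eta L\Phi/K\rceil+L^2.$$
Keep the $m_0$ most recent samples that had $|v_t|\le2\eta$ and $|e_t|\le2\eta\delta$. Also cut the candidates of each phase into *batches* of $1/\eta$. Each batch draws a uniform *probe* $\vartheta'\in\{\vartheta+j\eta\delta:j\in\mathbb Z,\ |j|\le1/\eta\}$. A candidate in the batch is a *hit* if $|x_{ti}-\vartheta'v_t|\le8L\eta\delta$.

**Rule C ($K>4L^3$, $r\ge2$).** Let $b$ be the least power of two that is at least $\max(1,16rLF/K)$. Number the candidates consecutively over all phases, and call the dyadic intervals of length at most $b$ *chunks*. Select each chunk independently with probability $L^2/K$ when it begins. Keep the candidates of a selected chunk until the chunk ends.

## 3 Analysis

We state the results here and prove them in the appendix.

**Theorem 3.1.** *Fix $r$ and make the assumptions of Section 2.2.*

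*(a) If $\mu\ge2$ and*
$$\epsilon\le\epsilon_0:=c\,\frac dn\,\min\Big\{1,\frac{s_{\max}^2}{T},\frac n{\sqrt T}\Big\},$$
*then every successful algorithm has*
$$M\ge c\Big(n+\frac{d\sqrt T}{K^3\log^2T}\Big)\ \text{ for }r=1,\qquad M\ge c\Big(n+\frac{d\sqrt T}{K^2\log^4T}\Big)\ \text{ for }r\ge2.$$

*(b) For every $\epsilon\in(0,1)$, there is a successful algorithm with*
$$M=\tilde O\Big(n+\frac{d\sqrt T}{K^3}\Big)\ \text{ for }r=1,\qquad M=\tilde O\Big(n+\frac{d\sqrt T}{K^2}+\frac{\sqrt T}K\Big)\ \text{ for }r\ge2.$$
*The term $\sqrt T/K$ can be dropped if $K\le d$ or $T\le n^2d^2$.*

**Proof outline:** Perturbations $\sqrt T$ times larger than the signal defeat averaging, and they leave about $\sqrt T$ entries per coordinate that look clean. A stored entry must wait through about a $1/K$ fraction of the stream to be confirmed.

In rank one, some clean sample has $|z_t|\lesssim1/K$. Only about $\sqrt T/K^2$ samples resemble it, so $\sqrt T/K^3$ are held at a time. In higher rank, several clean samples must be held together. This is done by giving each coordinate a buffer of size $\sqrt T/K$ for a $1/K$ fraction of the time.

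The lower bound shows that neither strategy can be improved. We first treat one coordinate with an information budget, and then divide the memory among $d$ coordinates.

### 3.1 Hardness of a Single Coordinate

In this subsection and the next, $T$ is large and $K\le2T^{1/4}$ is a power of two. Put
$$W=\lfloor T/(2K)\rfloor,\qquad\sigma=400\sqrt T,\qquad\gamma=\sigma/W\asymp K/\sqrt T,\qquad\Lambda=C\log T.$$
Then $T^{-1/2}\le\gamma\le1$. Split the first $KW$ times into consecutive blocks $B_1,\dots,B_K$ of length $W$. Let $q(y)=\sigma^{-1}\cos^2(\pi y/(2\sigma))$ on $[-\sigma,\sigma]$. This density is at most $1/\sigma$ everywhere, and at least $1/(2\sigma)$ for $|y|\le\sigma/2$.

Let $k\in\{1,2\}$ and let $\mathbb B$ be the unit ball of $\mathbb R^k$. A design $w_1,\dots,w_T\in\mathbb R^k$ is *regular* if $\sum_t\|w_t\|^2\le4T$ and every block satisfies
$$\frac1W\sum_{t\in B_j}\frac1{\max(|\langle w_t,e\rangle|,\sqrt\gamma)}\le\Lambda\quad\text{for all unit vectors }e,\tag{2}$$
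$$\frac1W\sum_{t\in B_j,\ \|w_t\|\le\lambda}\frac1{\|w_t\|}\le\Lambda\lambda\quad\text{for all }\lambda\ge\sqrt\gamma,\text{ if }k=2.\tag{3}$$

In an *experiment*, a random environment $\omega$ determines a regular design, a finite-state chain $S_0,\dots,S_K$ with positive transition probabilities, and a score $\psi(S_K,\theta)\in[0,1]$. The state $S_0$ is fixed, and $S_j$ is a randomized function of $S_{j-1}$ and the inputs $(y_t)_{t\in B_j}$.

Under the null law $Q$, the $y_t$ are i.i.d. with density $q$. Under the planted law $P_\theta$, one independent uniformly chosen input in each block is replaced by $\langle\theta,w_t\rangle$. The experiment has *cost* $m\ge1$ if, under $Q$,
$$\sum_{j\le j'}\sum_{t\in B_j}\mathsf I(y_t;S_{j'}\mid S_{j-1},\omega)\le m\qquad\text{for all }j'\le K.$$
Its *advantage* is $\mathrm{Adv}=\mathbb E_\omega\int_{\mathbb B}(\mathbb E_{P_\theta}\psi-\mathbb E_Q\psi)\,d\theta$.

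**Theorem 3.2.** *Consider an experiment of cost $m$, and put $\kappa=\gamma m$. If $k=1$, then $\mathrm{Adv}\le8\Lambda K\sqrt\kappa$. If $k=2$, then*
$$\mathrm{Adv}\le C\big(\Lambda^4K\kappa+\sqrt{\Lambda^3K\kappa}+1/\Lambda\big).$$

### 3.2 Dividing the Memory among Coordinates

The coordinates share the factors $z_t$, are coupled by the orthonormality of $U$, and must all be clean $K$ times. The reduction respects all three constraints.

**Theorem 3.3.** *Let $\mu\ge2$ and $\epsilon\le\epsilon_0$. A successful $M$-bit algorithm yields an experiment with $k=\min(r,2)$, cost $1+3M/d$, and advantage at least 1.*

### 3.3 Guarantees for the Algorithm

**Theorem 3.4.** *Under the assumptions of Section 2.2 and for $N\ge C$, with probability $1-O(1/N)$, Algorithm 1 achieves $\alpha\le\epsilon$ within the space bounds of Theorem 3.1(b).*

## 4 Example

Take $\mu=2$, $d=\Theta(n)$ and $T=\lceil n\log n\rceil$, the sample size stated by Shi and Niranjan. Either let $s_{\max}=1$ and $\epsilon=c'/T$, or let $s_{\max}=\sqrt T$ and $\epsilon=c'$, for a small constant $c'$. Up to logarithms, the optimal space is:

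| Clean samples per coordinate | Rank one | Fixed rank $r\ge2$ |
|---|---|---|
| $r+1$ | $n^{3/2}$ | $n^{3/2}$ |
| $n^{1/12}$ | $n^{5/4}$ | $n^{4/3}$ |
| $n^{1/6}$ | $n$ | $n^{7/6}$ |
| $n^{1/4}$ or more | $n$ | $n$ |

## 5 Conclusion and Future Work

For errors below $\epsilon_0$, we have determined the one-pass space complexity of this model up to logarithms in rank one, and in every fixed higher rank when $T\le n^2d^2$. For longer streams we do not know whether the term $\sqrt T/K$ is necessary. We have not optimized the running time or the dependence on $r$. The algorithm relies on Gaussian factors and exactly clean entries, and the effect of dense noise or additional passes remains open.

## 6 Appendix

### 6.1 Proof of Theorem 3.2

Unmarked expectations are under $Q$ and also average over $\omega$. Every conditioning includes $\omega$, and every function of a state may also depend on $\omega$. A *chord* is the intersection of $\mathbb B$ with a line, with its length measure.

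For $t\in B_j$ and $j'\ge j$, define at the realized states
$$f_t(y)=\frac{Q(S_{j'}\mid S_{j-1},y_t=y)}{Q(S_{j'}\mid S_{j-1})},\qquad\phi_t=\sqrt{f_t}-1,\qquad h_t=\int\phi_t^2\,q.$$
The transition kernels define $f_t(y)$ for every $y$, and $\mathbb E[f_t(y)\mid S_{j-1}]=1$. By Bayes' rule, $f_tq$ is the density of $y_t$ given $S_{j-1}$ and $S_{j'}$. Squared Hellinger distance is at most relative entropy, so for each $j'$,
$$\gamma\sum_{t\le j'W}\mathbb Eh_t\le\kappa.\tag{4}$$
Regularity gives $|\langle\theta,w_t\rangle|\le\sigma/2$ on $\mathbb B$, so $q\ge1/(2\sigma)$ at every planted value.

For a function $D(S_{j'},\theta)$, let $\partial_jD$ be the change in its conditional expectation given $S_{j-1}$ when block $j$ alone is planted:
$$\partial_jD=\frac1W\sum_{t\in B_j}\mathbb E\big[(f_t(\langle\theta,w_t\rangle)-1)\,D\mid S_{j-1}\big].\tag{5}$$
By the Markov property, $\partial_jD$ depends on $D$ only through $\mathbb E[D\mid S_j]$. Put
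$$\psi_j=\mathbb E_{P_\theta}[\psi\mid S_j],\qquad g_j=\psi_{j-1}-\mathbb E[\psi_j\mid S_{j-1}]=\partial_j\psi_j.$$
Telescoping gives $\mathrm{Adv}\le\mathcal G:=\sum_j\mathbb E\int_{\mathbb B}|g_j|$.

*Proof of the theorem.* If $k=1$, then $\mathbb B$ is itself a chord, and Lemma 6.1 gives the claim.

Let $k=2$. Let $I=(j_0,j_1]$ range over the dyadic subintervals of $(0,K]$ that are right halves of their parents, and let $I^-$ be the corresponding left half. Define
$$D_I=\psi_{j_0}-\mathbb E[\psi_{j_1}\mid S_{j_0}]=\sum_{j\in I}\mathbb E[g_j\mid S_{j_0}].$$
Then $|D_I|\le1$. The intervals $I$ with $j\in I^-$ partition $(j,K]$, so
$$\psi_j=\mathbb E[\psi_K\mid S_j]+\sum_{I:\,j\in I^-}\mathbb E[D_I\mid S_j],\qquad g_j=\partial_j\psi_K+\sum_{I:\,j\in I^-}\partial_jD_I.\tag{6}$$

By Lemma 6.1, every chord integral of $|D_I|$ is at most
$$\beta_I=\min\Big\{2,\sum_{j\in I}\mathbb E[\Delta_j\mid S_{j_0}]\Big\},\qquad\text{and}\qquad\mathbb E\beta_I^2\le64|I|^2\Lambda^2\kappa.$$
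Put $\nu_I=\mathbb E\int_{\mathbb B}|D_I|$. Each index lies in at most $\Lambda$ of the intervals, so $\sum_I|I|\le\Lambda K$ and $\sum_I\nu_I\le\Lambda\mathcal G$.

Apply Lemma 6.2 to each $D_I$ with $J=I^-$ and $\ell=|I|$. Apply it also to $\psi_K$ with $J=(0,K]$, $\ell=\Lambda^2K$, $\beta=2$ and $\nu\le\pi$. By (6) and Cauchy–Schwarz over $I$,
$$\mathcal G\le C\Big(\sqrt{\Lambda^3K\kappa\,\mathcal G}+\Lambda^4K\kappa+\sqrt{\Lambda^3K\kappa}+1/\Lambda\Big).$$
The first term contributes at most $\mathcal G/2+C'\Lambda^3K\kappa$. Since $\mathcal G$ is finite, the claim follows. □

**Lemma 6.1.** *There is a function $\Delta_j$ of $S_{j-1}$ such that $\int_{\mathcal C}|g_j|\le\Delta_j$ for every chord $\mathcal C$, and $\mathbb E\Delta_j^2\le64\Lambda^2\kappa$.*

*Proof.* Take $j'=j$. Let $e$ be the direction of $\mathcal C$, and put $b_t=|\langle w_t,e\rangle|$ and $\bar h_t=\mathbb E[h_t\mid S_{j-1}]$. By (5),
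$$\int_{\mathcal C}|g_j|\le\frac1W\sum_{t\in B_j}a_t,\qquad a_t=\mathbb E\Big[\int_{\mathcal C}|f_t(\langle\theta,w_t\rangle)-1|\ \Big|\ S_{j-1}\Big]\le4.$$
A change of variables gives $\int_{\mathcal C}\phi_t(\langle\theta,w_t\rangle)^2\le2\sigma h_t/b_t$. Moreover, $|f_t-1|=|\phi_t|(\sqrt{f_t}+1)$ and $(\sqrt{f_t}+1)^2\le2f_t+2$. Cauchy–Schwarz therefore gives $a_t\le4\sqrt{\sigma\bar h_t/b_t}$.

By (2), at most a fraction $\Lambda\sqrt\gamma$ of the block has $b_t\le\sqrt\gamma$. For these times use $a_t\le4$. For the others use the second bound, Cauchy–Schwarz and (2). This yields
$$\Delta_j=4\Lambda\sqrt\gamma+4\Big(\Lambda\gamma\sum_{t\in B_j}\bar h_t\Big)^{1/2}.$$
The moment bound follows from (4) and $\gamma\le\kappa$. □

**Lemma 6.2.** *Let $k=2$ and $\ell\ge1$, and let $J\subseteq\{1,\dots,j'\}$ have at most $\ell$ elements. Let $|D(S_{j'},\theta)|\le1$ and $\nu=\mathbb E\int_{\mathbb B}|D|$. Suppose that $\beta(S_{j'})\in[0,2]$ bounds every chord integral of $|D|$. Then*
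$$\sum_{j\in J}\mathbb E\int_{\mathbb B}|\partial_jD|\le C\Big(\sqrt{\Lambda\ell\kappa\nu}+\Lambda^2\ell\kappa+\frac{\Lambda\,\mathbb E\beta^2}\ell\Big).$$

*Proof.* Sums over $t$ run over the blocks in $J$. Put $\rho_t=\|w_t\|$ and $X=\gamma\sum_th_t$, so that $\mathbb EX\le\kappa$. By (5) and $|f_t-1|\le2|\phi_t|+\phi_t^2$, it suffices to bound
$$\frac1W\sum_t\mathbb E\int_{\mathbb B}\big(2|\phi_t|+\phi_t^2\big)|D|,$$
where $\phi_t$ is evaluated at $\langle\theta,w_t\rangle$. Integrating first along the chords orthogonal to $w_t$ gives
$$\int_{\mathbb B}\phi_t^2|D|\le\beta\zeta_t,\qquad\zeta_t:=\frac1{\rho_t}\int_{|y|\le\rho_t}\phi_t(y)^2\,dy.$$
Since $q\ge1/(2\sigma)$ on this range and $\phi_t^2\le1+f_t$, for $t\in B_j$ we have
$$\zeta_t\le\frac{2\sigma h_t}{\rho_t},\qquad\zeta_t\le2+\frac{2\sigma}{\rho_t}\,Q\big(|y_t|\le\rho_t\mid S_{j-1},S_{j'}\big).\tag{7}$$

*Term 1: the linear part.* By (3) with $\lambda=1$, we have $W^{-1}\sum_t1/\rho_t\le2\Lambda\ell$. Cauchy–Schwarz in $\theta$ and then in $t$, together with the first bound in (7), gives
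$$\frac1W\sum_t\int_{\mathbb B}|\phi_t||D|\le2\Big(2\Lambda\ell X\int_{\mathbb B}|D|\Big)^{1/2}.$$
Its expectation is at most $C\sqrt{\Lambda\ell\kappa\nu}$.

*Term 2: the quadratic part for large $\rho_t$.* Let $\mathcal E=\{2^i\sqrt\gamma:i\ge0\}\cap(0,4]$, and let $\lambda^*$ be its least element that is at least $\beta/\ell$. Then $\lambda^*$ is a function of $S_{j'}$, and $(\lambda^*)^2\le\gamma+4\beta^2/\ell^2$. By the first bound in (7), the times with $\rho_t>\lambda^*$ contribute at most $\mathbb E[2\beta X/\lambda^*]\le2\ell\kappa$.

*Term 3: the quadratic part for small $\rho_t$.* Use the second bound in (7). The factor $\beta\mathbf 1\{\rho_t\le\lambda^*\}$ is a function of $S_{j'}$, so the tower property replaces the conditional probability by an indicator. These times thus contribute at most $2\mathbb E[\beta Y(\lambda^*)]$, where
$$Y(\lambda)=\frac1W\sum_{t:\,\rho_t\le\lambda}\Big(1+\frac\sigma{\rho_t}\mathbf 1\{|y_t|\le\rho_t\}\Big).$$
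For fixed $\lambda$ and $\omega$, the indicators are independent, with means at most $2\rho_t/\sigma$. By (3), $Y(\lambda)$ has conditional mean $\bar Y(\lambda)\le3\Lambda\ell\lambda^2$ and conditional variance at most $2\gamma\Lambda\ell\lambda$. By the AM–GM inequality,
$$\beta Y(\lambda^*)\le\beta\bar Y(\lambda^*)+\beta^2\lambda^*+\sum_{\lambda\in\mathcal E}\frac{(Y(\lambda)-\bar Y(\lambda))^2}\lambda.$$
As $\beta\le\min(2,\ell\lambda^*)$, the first two terms total at most $8\Lambda\ell(\lambda^*)^2\le8\Lambda\ell\gamma+32\Lambda\beta^2/\ell$. The sum has expectation at most $2\gamma\Lambda\ell|\mathcal E|\le C\Lambda^2\ell\kappa$. Adding Terms 1–3 proves the lemma. □

### 6.2 Proof of Theorem 3.3

*Proof.* After each block, let the algorithm jump to a uniformly random state with probability $10^{-3}/K$. All transitions between blocks are now positive, and the success probability is at least $0.899$.

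*Step 1: the instance.* Put $n_0=\lfloor(n-d)/r\rfloor$, so that $n_0\ge n/(2r)\ge d$. Put $a^2=c_0\min\{1,s_{\max}^2/T,n/\sqrt T\}$ for a small constant $c_0$.

Each of the first $d$ rows is independently *planted* or *null*, with probability $1/2$ each. A planted row has $\theta_i$ uniform on $\mathbb B$, padded with zeros to lie in $\mathbb R^r$. A null row has $\theta_i=0$. The matrix $V$ has first rows $a\theta_i/\sqrt{n_0}$, followed by $n_0$ *anchor* rows $e_j/\sqrt{n_0}$ for each basis vector $e_j$ of $\mathbb R^r$, and then zero rows. Set
$$\Gamma=V^\top V=\mathrm{Id}+\frac{a^2}{n_0}\sum_i\theta_i\theta_i^\top,\qquad U=V\Gamma^{-1/2}.$$
Then $\mathrm{Id}\preceq\Gamma\preceq2\,\mathrm{Id}$, the columns of $U$ are orthonormal, and $\|U_i\|\le\sqrt{2r/n}$.

Only rows $i\le d$ are perturbed, by $s_{ti}=a\xi_{ti}/\sqrt{n_0}$. The $\xi_{ti}$ are i.i.d. with density $q$, with two exceptions. A planted row has $\xi_{ti}=0$ at one independent uniform time in each block. A null row has $\xi_{ti}=0$ at the last $K$ times, which come after all the blocks.

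For small $c_0$, every realization of $(U,s)$ is admissible. The pair is independent of $(z_t)$, so the guarantee of the algorithm applies to this random instance.

Write $\tilde z_t=\Gamma^{-1/2}z_t$, and let $w_t$ be its first $k$ coordinates. The anchors display $\tilde z_t$. Up to a known factor, row $i\le d$ displays $y_{ti}=\langle\theta_i,w_t\rangle+\xi_{ti}$.

*Step 2: decoding.* Let $V'$ minimize $\|(\mathrm{Id}-\hat P)V'\|_F$ over matrices of the same form as $V$, with parameters $\theta_i'\in\mathbb B$. If $\alpha\le\epsilon$, then the spans of $V$ and $V'$ both have error at most $2\epsilon$ with respect to $\hat P$. In general $\|\hat P-UU^\top\|_F^2\le2\alpha$, so the projectors onto the two spans differ by at most $4\sqrt\epsilon$ in Frobenius norm.

Hence $\|V'-VO\|_F\le6\sqrt\epsilon$ for some $r\times r$ matrix $O$. The anchor rows give $\|\mathrm{Id}-O\|_F\le6\sqrt\epsilon$, and so $\|V'-V\|_F\le15\sqrt\epsilon$. That is,
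$$\sum_{i\le d}\|\theta_i'-\theta_i\|^2\le225\,n_0\epsilon/a^2.$$
If the constant in $\epsilon_0$ is small enough, at most $d/100$ rows have $\|\theta_i'-\theta_i\|>0.01$. For a uniformly random $i\le d$, it follows that
$$\Pr\big(\|\theta_i'-\theta_i\|\le0.01\mid i\text{ planted}\big)\ge1-2(0.101+0.01)>0.77.\tag{8}$$

*Step 3: the cost.* Condition on all row types, all $\theta_i$ and all $\tilde z_t$. Let $S_j$ be the state after block $j$, and let $Y_j$ be the data in that block. The data are now independent across rows and blocks, and also across the times of a block in a null row. Superadditivity of information for independent variables and the Markov property give
$$\sum_{i\text{ null}}\sum_{t\in B_j}\mathsf I(y_{ti};S_{j'}\mid S_{j-1})\le\mathsf I(Y_j;S_{j'}\mid S_{j-1})\le\mathsf H(S_{j'}\mid S_{j-1})-\mathsf H(S_{j'}\mid S_j).$$
The sum over $j\le j'$ telescopes to at most $M$.

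Let $\omega$ consist of a uniform index $i\le d$, the types and parameters of the other rows, and $(\tilde z_t)$, drawn given that row $i$ is null. Treat the other rows' perturbations as private randomness of the chain. The average information cost of row $i$ is at most $2M/d$. By Lemma 6.3, the design is regular with probability at least $0.99$. Conditioning $\omega$ on regularity leaves the cost below $1+3M/d$.

*Step 4: the advantage.* Start from the law in (8) and make three changes, each of total variation at most $0.01$.

- Draw the $\tilde z_t$ with the term of row $i$ removed from $\Gamma$. The relative entropy between the two Gaussian laws is at most $CT(a^2/n_0)^2\le C'c_0^2$, so Pinsker's inequality applies.
- Condition on a regular design.
- Remove the shift $\langle\theta_i,w_t\rangle$ from all perturbed entries of row $i$. Since $\int((\sqrt q)')^2=\pi^2/(4\sigma^2)$, a shift by $b$ has squared Hellinger distance at most $\pi^2b^2/(4\sigma^2)$. These distances are subadditive over independent entries, so the total variation is at most $\frac\pi{2\sigma}\sqrt{4T}<0.01$.

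Now $\theta=\theta_i$ is independent of $\omega$, the blocks of row $i$ follow $P_\theta$, and its later entries are i.i.d. with density $q$. Let $\psi(S_K,\theta)$ be the probability that $\|\theta_i'-\theta\|\le0.01$ when the stream is completed in this way. The completion does not depend on $\theta$, so for every fixed state, $\psi$ averages to at most $0.01$ over $\mathbb B$. By (8), $\mathrm{Adv}\ge(0.74-0.01)\operatorname{vol}(\mathbb B)\ge1$. □

**Lemma 6.3.** *Let the $w_t$ be i.i.d. centered Gaussians with covariance between $\mathrm{Id}/2$ and $\mathrm{Id}$. For large $T$, the design is regular with probability at least $0.99$.*

*Proof.* Chebyshev's inequality gives $\sum\|w_t\|^2\le4T$ with probability $1-o(1)$.

For fixed $e$, the summands in (2) have mean $O(\log T)$ and are at most $\gamma^{-1/2}\le W$. Apply (1) with $s=10\log T$ to all blocks and to a $T^{-2}$-net of directions. Each summand is Lipschitz in $e$ with constant $\|w_t\|/\gamma\le2T$, so (2) follows.

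For $k=2$, the density of $w_t$ is at most $1/\pi$. With probability at least $0.999$, all $\|w_t\|\ge(1000T)^{-1/2}$. Truncated accordingly, the summands in (3) have mean at most $2\lambda$ and are at most $\sqrt{1000T}\le W\gamma\le W\lambda$. Apply (1) to all blocks and all $\lambda=2^i\sqrt\gamma\le4\sqrt T$. Monotonicity extends the bound to all $\lambda\ge\sqrt\gamma$, at the cost of a factor 2. □

### 6.3 Proof of Theorem 3.4

Here "with high probability" means with probability $1-O(1/N)$.

*Proof.* By Lemmas 6.5 and 6.6, every resolved coordinate satisfies $\|A^\top\hat\theta_i-U_i\|\le2/N$. Let $\hat\Theta$ have rows $\hat\theta_i$. If all coordinates are resolved, then
$$\alpha\le\|U-\hat\Theta A\|_F^2\le4n/N^2\le\epsilon.$$

Step 1 of the algorithm resolves every coordinate that is clean in the first $r+1$ samples, which leaves at most $(r+1)d$. If $T\le T_0$, it resolves all of them. The initial samples, estimates and counters take $\tilde O(n)$ bits.

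Under rule A, every later clean sample of an unresolved coordinate is a candidate, by Lemma 6.6. Some test therefore passes. The buffers take $O(d(LF+T_0))$ words, which is within both bounds because $K\le4L^3$.

Under rules B and C, each coordinate has at least $K-T_0\ge K/2$ clean times after $T_0$. Lemmas 6.7 and 6.8 complete the proof. □

**Lemma 6.4.** *With high probability, the first $\min(T,T_0)$ samples determine an invertible $A$ such that, using $O(L)$-bit words, $v_t=Az_t$ and all fits, residuals and updates can be computed to within $N^{-C_1}$, for any fixed $C_1$. If $T>T_0$, then also $\|AA^\top-\mathrm{Id}\|\le0.1$ and $\|v_t\|\le L$ for all $t$.*

*Proof.* An $r\times r$ Gaussian matrix has least singular value below $s$ with probability $O(s)$. So with high probability, every matrix formed from $r$ distinct $z_t$ has least singular value at least $N^{-r-1}$. Also, all $\|z_t\|\le L/2$ with high probability.

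Let $X_0=[x_1\cdots x_r]$, $Z_0=[z_1\cdots z_r]$ and $o_t=Z_0^{-1}z_t$. The vector $x_t-X_0o_t$ vanishes outside the supports of $s_1,\dots,s_r,s_t$. Searching a polynomially fine grid thus finds a vector $o$ such that $x_t-X_0o$ has entries at most $\tau$ in absolute value outside $(r+1)d$ coordinates. Here $\tau$ is any chosen inverse polynomial in $N$.

For any such $o$, the entries of $UZ_0(o_t-o)$ are at most $\tau$ in absolute value outside $2(r+1)d$ rows. These rows of $U$ have total squared norm at most $2(r+1)d\mu^2r/n\le1/2$. Hence $\|Z_0(o_t-o)\|\le\sqrt{2n}\,\tau$.

If $T\le T_0$, take $A=Z_0^{-1}$. Otherwise, let $A_0$ be the computed inverse square root of $T_0^{-1}\sum_{t\le T_0}o_to_t^\top$, and take $A=A_0Z_0^{-1}$. With high probability the empirical covariance of $z_1,\dots,z_{T_0}$ is within $0.05$ of the identity. This gives the last two claims.

All numbers involved and all inverse matrices have size $N^{O(1)}$, and all radii are at least $1/N$. Rounding errors are thus amplified by at most $N^{O(1)}$, with an exponent that does not depend on the precision. □

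We take $C_1$ large, so that these errors are negligible against the slack in every comparison below.

**Lemma 6.5.** *With high probability, every test on $r+1$ clean samples passes, and every passing test gives $\|A^\top\hat\theta_i-U_i\|\le2/N$.*

*Proof.* For a set $E$ of $r$ times, let $p_E$ solve $\langle p_E,z_t\rangle=x_{ti}$ for $t\in E$. The exact fit is $A^{-\top}p_E$, and its residual at $t\notin E$ is $s_{ti}+\langle U_i-p_E,z_t\rangle$. This is zero if all $r+1$ samples are clean.

Since $z_t$ is independent of $p_E$, the probability that $\|p_E-U_i\|>1/N$ and the residual is at most $2N^{-r-5}$ in absolute value is $O(N^{-r-4})$. Take a union bound over the at most $N^{r+1}$ choices of $i$, $E$ and $t$. □

From now on, condition on the first $T_0$ samples. The later $v_t$ are then i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma=AA^\top$. We drop the coordinate index.

**Lemma 6.6.** *With high probability, $\|\vartheta-\theta\|\le\delta$ at all times. Consequently, every $t$ with $|s_t|\le6L\delta$ is a candidate.*

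*Proof.* The invariant holds initially. It implies the second claim, because then $|e_t|\le7L\delta<R$. We check the two ways in which a phase can end.

*Newton step.* Fix a radius $\delta$ and a grid centre $\vartheta$ within $\delta$ of $\theta$. Write $\chi(e)=R\arctan(e/R)$. By Gaussian integration by parts, the independent vectors
$$v_t\chi(e_t)-\Sigma(\theta-\vartheta)\chi'(e_t)$$
have mean zero. They have sub-Gaussian norm $O(R)$. Hoeffding's inequality and a union bound over the $N^{O(1)}$ coordinates, centres, radii and time intervals give
$$\|G-\Sigma(\theta-\vartheta)H\|\le CR\sqrt{TL}.$$
When $H\ge L^2\sqrt T$, this implies $\|\vartheta+G/H-\theta\|\le\delta/10+C\delta/\sqrt L\le\delta/4$.

*Probe.* Fix a possible probe with $\delta/4<|\vartheta'-\theta|\le2\delta$. A hit requires $|s_t+(\theta-\vartheta')v_t|\le9L\eta\delta$. These events are independent over $t$, and each has probability at most $36L\eta$.

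Since $\eta<1/4$, a hit also requires $t$ to lie in the deterministic set $\mathcal A_\delta=\{t:|s_t|\le6L\delta\}$. All members of $\mathcal A_\delta$ in the phase are candidates, so a batch meets $\mathcal A_\delta$ in at most $1/\eta$ consecutive members. By (1), a fixed run of this length has $L^2$ hits with probability at most $e^{72L-L^2}$. A union bound over $N^{O(1)}$ probes and runs shows that only probes within $\delta/4$ of $\theta$ end a phase.

In both cases, the rounded centre is within $\delta/2$ of $\theta$. □

**Lemma 6.7.** *Under rule B, with high probability every coordinate is resolved. Each buffer takes $\tilde O(1+\sqrt T/K^3)$ bits.*

*Proof.* The space bound follows from the definition of $m_0$. Call $t$ *faint* at radius $\delta$ if $|s_t|\le6\eta\delta$.

We first show that each phase contains at most $\Phi$ faint times. Condition on the data and on all earlier phases. The batches that would occur if no probe ended the phase are then fixed, and there are at most $\eta F+1$ of them. Call a batch *rich* if it contains at least $L^2$ faint times.

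Each probe is independently within $\eta\delta$ of $\theta$ with probability at least $\eta/3$. In that case every faint time in its batch is a hit, so a rich batch ends the phase. Except with probability $e^{-L^2/3}$, the phase therefore meets at most $L^2/\eta$ rich batches. Counting rich and other batches separately gives the bound $\Phi$, and a union bound covers all phases.

A *gap* is an interval $[t,t')$ between consecutive clean times after $T_0$. Call it *light* at radius $\delta$ if it has at most $32L\Phi/K$ faint times. For each $\delta$, the light gaps form a deterministic list. With high probability, for all coordinates and radii:

1. Any $\lceil K/(8L)\rceil$ consecutive gaps in this list include one whose first time has $|v_t|\le\eta$. Indeed, $\Pr(|v_t|\le\eta)\ge\eta/3$, so a fixed run fails with probability at most $e^{-L^2/48}$.
2. Each light gap has at most $m_0$ faint times with $|v_t|\le3\eta$. This follows from (1) and $\Pr(|v_t|\le3\eta)\le3\eta$.

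Suppose that a coordinate is never resolved. Some phase then contains at least $K/(4L)$ of its clean times. At most $K/(32L)$ of the gaps between them are not light, so at least $K/(8L)$ are light. By property 1, one such gap $[t,t')$ has $|v_t|\le\eta$. Then $|e_t|\le\eta\delta$, so sample $t$ enters the buffer.

Every sample that enters the buffer is faint and has $|v|\le3\eta$. By property 2, sample $t$ is still there at time $t'$. The test on $t$ and $t'$ passes, which is a contradiction. □

**Lemma 6.8.** *Under rule C, with high probability every coordinate is resolved, and the buffers together take $\tilde O\big((1+\sqrt T/K)(1+d/K)\big)$ bits.*

*Proof.* For the analysis, let the phases continue even after a test passes. The candidates are then determined by the data and are independent of the chunk selections.

Consider a coordinate whose radius never falls below $1/N$. It has at most $2LF$ candidates, of which at least $K/2$ are clean. Call a chunk *heavy* if it contains more than $r$ clean candidates. The chunks of length $b$ that are not heavy contain at most $r(2LF/b+1)\le K/4$ clean candidates in total.

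Every other clean candidate lies in a non-heavy half of some heavy chunk, because singletons are not heavy. A heavy chunk accounts for at most $2r$ clean candidates in this way, so there are at least $K/(8r)$ heavy chunks. One of them is selected except with probability $e^{-L^2/(8r)}$, and then a test passes.

At any fixed time, $O(dL)$ chunks are in progress over all coordinates. By (1) and a union bound over time, at most $O(dL^3/K+L^2)$ of them are selected. Each takes $O(b)$ words, and $b=\tilde O(1+\sqrt T/K)$. □

### 6.4 Proof of Theorem 3.1

*Proof.* For (b), decrease $\epsilon$ by a constant factor so that $N\ge C$, and apply Theorem 3.4. The algorithm aborts if it would exceed its space bound. If $K\le d$, then $\sqrt T/K\le d\sqrt T/K^2$. If $K>d$ and $T\le n^2d^2$, then $\sqrt T/K\le n$.

For (a), we first show that $M\ge cn$. Take $s_t=0$. Let the columns of $U$ have disjoint supports of size $n_1=\lfloor n/r\rfloor$ and entries $\pm n_1^{-1/2}$, with random signs in the first column $u$. For a fixed $\hat P$, Hoeffding's inequality gives $\Pr(\|\hat Pu\|^2\ge1/2)\le2re^{-n_1/(4r)}$. Once its randomness is fixed, the algorithm has at most $2^M$ outputs. Thus $0.9\le2^{M+1}re^{-n_1/(4r)}$, which together with $M\ge1$ gives $M\ge cn$.

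This proves (a) if $T$ is bounded or $K>T^{1/4}$. Otherwise, round $K$ up to a power of two, which only shrinks the class of instances. Theorems 3.2 and 3.3 give
$$1+\frac{3M}d\ge\frac c{\Lambda^2K^2\gamma}\quad(r=1),\qquad1+\frac{3M}d\ge\frac c{\Lambda^4K\gamma}\quad(r\ge2).$$
Substituting $\gamma\asymp K/\sqrt T$ and using $M\ge cn\ge cd$ completes the proof. □
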